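# A short proof, and a correction, of the LP relaxation bounds for maximum quasi-clique formulations

Claude

*Autonomous unpublished manuscript*

**Abstract** Veremyev, Prokopyev, Butenko and Pasiliao (2016) stated a six-part theorem on the linear programming (LP) relaxations of six mixed integer programming (MIP) models for the maximum $\gamma$-quasi-clique problem. We prove its first five parts at full strength, each in a few lines. The comparisons between models follow from two linear substitutions, and the upper bound for the logarithmic models follows, in a stronger form, from the range of a binary expansion. The sixth part, a lower bound in terms of the average degree, is false as printed: it fails for the 5-cycle with $\gamma=4/5$. We replace it with a bound that holds for all graphs and is attained by every regular graph.

**Keywords** Quasi-clique · Mixed integer programming · LP relaxation · Binary expansion

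## 1 Introduction

Consider a simple graph $G=(V,E)$ with $n\ge 1$ vertices and $m$ edges, and fix $\gamma\in(0,1]$. A set $S\subseteq V$ spanning at least $\gamma\binom{|S|}{2}$ edges is a *$\gamma$-quasi-clique*. We write $\omega_\gamma(G)$ for the largest size of such a set.

Pattillo et al. [6] gave two MIP models for $\omega_\gamma(G)$, called **F1** and **F2**. Veremyev et al. [7] added four more, **F3**, **F4**, **F3log** and **F4log**, and compared the six LP relaxations in their Theorem 1. Later work developed other upper bounds, by column generation [4] and through a Lagrangian dual [5], and added connectivity constraints to **F3** [3, 4]. We know of no other proof of [7, Theorem 1] and of no earlier correction to it.

This note makes three contributions.

(i) We write each of the four models of [7] as a single inequality linking an *edge block* of constraints to a *size block* (Sect. 2.2). The four comparisons in parts (iv) and (v) of the theorem then follow from one linear substitution for each kind of block. Both substitutions leave the linking inequality unchanged, so no estimate of its two sides is needed. In [7], part (iv) uses Jensen's inequality, a continuity argument and an estimate of the linearized products, and part (v) uses an inequality between sums of minima.

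(ii) We observe that part (iii), proved in [7] by estimating a double sum and solving a quadratic inequality, follows from one equality constraint and the variable bounds. This also gives a smaller bound (Sect. 2.3).

(iii) We show that part (vi) cannot be proved as printed, because it is false (Sect. 2.4). We prove a replacement that is exact on regular graphs. Whenever the printed bound does not exceed the trivial upper limits on the LP value, the replacement has the same integer part and is smaller by less than $1/4$.

The short arguments for parts (i) and (ii) are essentially those of [7], as is the use of constant vectors in part (vi). The two substitutions apply standard principles. One sums linearization constraints over a neighborhood; see [1] for comparisons of linearizations. The other averages the 0–1 points of an encoding, as in the treatment of perfect binarizations by Dash, Günlük and Hildebrand [2, Sect. 3.2]. No result from these papers is assumed below.

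## 2 MIP models

We state the models directly as LP relaxations, with each binary variable allowed to range over $[0,1]$. Every model maximizes
$$\sigma=\sum_{i\in V}x_i,\qquad \mathbf x\in[0,1]^V .$$
The neighborhood of vertex $i$ is $N(i)$, and $d_i=|N(i)|$.

### 2.1 Formulations from [6]

**Model 1 (F1)** There is a variable $y_{ij}$ for every pair $i<j$, and
$$\sum_{(i,j)\in E}y_{ij}\ge\gamma\sum_{i<j}y_{ij},\qquad \max\{0,x_i+x_j-1\}\le y_{ij}\le\min\{x_i,x_j\}. \tag{1}$$

**Model 2 (F2)** Fix $M\ge n$ and put $w_i=\gamma x_i+\sum_{j\in N(i)}x_j-\gamma\sigma$. There is a variable $u_i$ for every vertex, and
$$\sum_{i\in V}u_i\ge0,\qquad |u_i|\le Mx_i,\qquad |u_i-w_i|\le M(1-x_i). \tag{2}$$

### 2.2 Formulations from [7]

Let $\omega^\ell,\omega^u$ be any integers with $1\le\omega^\ell\le\omega_\gamma(G)\le\omega^u$, and let $K=\lfloor\log_2\omega^u\rfloor$. Below, $k$ ranges over $\{\omega^\ell,\dots,\omega^u\}$, and $p,q$ range over $\{0,\dots,K\}$.

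Each of the four models consists of the density constraint
$$A\ge\gamma B, \tag{3}$$
an edge block that defines $A$, and a size block that defines $B$. The two edge blocks are
$$0\le y_{ij}\le\min\{x_i,x_j\}\quad \forall (i,j)\in E,\qquad A=2\sum_{(i,j)\in E}y_{ij}; \tag{4}$$
$$0\le v_i\le\min\Big\{d_ix_i,\sum_{j\in N(i)}x_j\Big\}\quad \forall i\in V,\qquad A=\sum_{i\in V}v_i. \tag{5}$$
Edges are unordered, so $y_{ij}=y_{ji}$. The two size blocks are
$$\mathbf z\ge0,\qquad \sum_kz_k=1,\qquad \sum_kkz_k=\sigma,\qquad B=\sum_kk(k-1)z_k; \tag{6}$$
$$\begin{gathered}0\le t_p\le1,\qquad \max\{0,t_p+t_q-1\}\le s_{pq}\le\min\{t_p,t_q\}\quad\forall p,q,\\ \sum_p2^pt_p=\sigma,\qquad B=\sum_{p,q}2^{p+q}s_{pq}-\sigma.\end{gathered} \tag{7}$$

**Models 3–6** The four combinations are as follows.

| | Size block (6) | Size block (7) |
|---|---|---|
| Edge block (4) | **F3** | **F3log** |
| Edge block (5) | **F4** | **F4log** |

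These are the models of [7], with the density constraints of **F3** and **F3log** multiplied by 2. The relaxation of **F3** is feasible: for a maximum $\gamma$-quasi-clique $S$, take its indicator vector $\mathbf x$, with $y_{ij}=x_ix_j$ and $z_{|S|}=1$. The substitutions below carry this point to the other three models.

### 2.3 LP relaxation bounds

For $\alpha\in\{1,2,3,4,3log,4log\}$, let $\omega^\alpha_{LP}$ be the optimal value of the corresponding relaxation. Parts (i)–(v) of the next theorem contain parts (i)–(v) of [7, Theorem 1]. Part (vi) is the corrected statement.

**Theorem 1** *For every $G$ and $\gamma$, and all $M,\omega^\ell,\omega^u$ as above:*

(i) $\omega^\alpha_{LP}\ge n/2$ *for* $\alpha\in\{1,2\}$;

(ii) $\omega^\alpha_{LP}\le\frac12+\frac12\sqrt{1+8m/\gamma}$ *for* $\alpha\in\{3,4\}$;

(iii) $\omega^\alpha_{LP}\le2\omega^u-1<\frac12+\frac12\sqrt{1+16(\omega^u)^2+8m/\gamma}$ *for* $\alpha\in\{3log,4log\}$;

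(iv) $\omega^3_{LP}\le\omega^{3log}_{LP}$ *and* $\omega^4_{LP}\le\omega^{4log}_{LP}$;

(v) $\omega^3_{LP}\le\omega^4_{LP}$ *and* $\omega^{3log}_{LP}\le\omega^{4log}_{LP}$;

(vi) *if $b=\min\{\frac{2m}{\gamma n}+1,\ n,\ \omega^u\}$, $a=\lfloor b\rfloor$ and $\theta=b-a$, then*
$$\omega^\alpha_{LP}\ \ge\ \lambda:=\frac{a(a+1)}{a+1-\theta}=b-\frac{\theta(1-\theta)}{a+1-\theta}\qquad\text{for }\alpha\in\{3,4\}.$$

*Proof* (i) Take every $x_i=1/2$, with $\mathbf y=0$ and $\mathbf u=0$. Then (1) holds, and so does (2), since $|w_i|=|d_i-\gamma(n-1)|/2\le M/2$.

(ii) Both edge blocks give $A\le2m$. In (6) we have $B-\sigma(\sigma-1)=\sum_k(k-\sigma)^2z_k\ge0$. Hence $\gamma\sigma(\sigma-1)\le2m$, which gives the bound.

(iii) By (7), $\sigma=\sum_p2^pt_p\le2^{K+1}-1\le2\omega^u-1$. The second inequality holds because the square root exceeds $4\omega^u$.

(iv) Let $\mathbf z$ satisfy (6). Write each $k$ in binary as $k=\sum_p2^pk_p$, and set
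$$t_p=\sum_kz_k\,k_p,\qquad s_{pq}=\sum_kz_k\,k_pk_q .$$
The inequalities in (7) define a convex set containing each 0–1 point $(k_p,\,k_pk_q)_{p,q}$, so they hold for the average $(\mathbf t,\mathbf s)$. Also $\sum_p2^pt_p=\sum_kkz_k=\sigma$ and $\sum_{p,q}2^{p+q}s_{pq}=\sum_kk^2z_k$. Thus (7) holds with the same $\mathbf x$ and the same $B$, whichever edge block is used.

(v) Let $\mathbf y$ satisfy (4), and set $v_i=\sum_{j\in N(i)}y_{ij}$. Summing $0\le y_{ij}\le x_i$ and $y_{ij}\le x_j$ over $j\in N(i)$ gives (5) with the same $\mathbf x$ and the same $A$, whichever size block is used.

(vi) By (v), it suffices to treat **F3**. Note that $1\le a\le\lambda\le b\le n$. If $a<\omega^\ell$, then every feasible point has $\sigma\ge\omega^\ell\ge a+1>\lambda$. Otherwise, take all $x_i$ and $y_{ij}$ equal to $\lambda/n$, and let $\mathbf z$ vanish except for
$$z_a=\frac{\lambda(1-\theta)}{a},\qquad z_{a+1}=\frac{\lambda\theta}{a+1}.$$
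The second entry is needed only if $\theta>0$, and in that case $a+1=\lceil b\rceil\le\omega^u$. The definition of $\lambda$ says that $\sum_kz_k=1$. Moreover, $\sum_kkz_k=\lambda=\sigma$ and
$$\gamma B=\gamma\lambda\big((1-\theta)(a-1)+\theta a\big)=\gamma\lambda(b-1)\le\frac{2m\lambda}{n}=A .$$
The point is therefore feasible and has value $\lambda$. $\square$

**Remark 1** The point built in (iv) is an average of exact encodings of the integers $\omega^\ell,\dots,\omega^u$. Parts (iii)–(v) therefore remain true if (7) is strengthened by linear constraints in $(\mathbf t,\mathbf s)$ that these encodings satisfy, such as $s_{pp}=t_p$.

Subtracting (ii) or (iii) from (i) recovers Corollaries 1 and 2 of [7], the second in a stronger form.

**Corollary 1** *For $\alpha\in\{1,2\}$,*
$$\omega^\alpha_{LP}-\omega^\beta_{LP}\ \ge\ \begin{cases}\frac12\big(n-1-\sqrt{1+8m/\gamma}\,\big), & \beta\in\{3,4\},\\[2pt] \frac n2-2\omega^u+1, & \beta\in\{3log,4log\}.\end{cases}$$

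### 2.4 The printed lower bound

This subsection explains why part (vi) had to be changed. It is not used in the proof of Theorem 1. Inequality (19) of [7] asserts that
$$\omega^\alpha_{LP}\ \ge\ r:=\frac{2m}{\gamma n}+1,\qquad\alpha\in\{3,4\}. \tag{8}$$
Since $\sigma\le\min\{n,\omega^u\}$ in **F3** and **F4**, this requires $r\le\min\{n,\omega^u\}$. That condition is not sufficient.

**Proposition 1** *If $G$ is regular, then $\omega^3_{LP}=\omega^4_{LP}=\lambda$. In particular, (8) fails for every regular graph for which $r$ is not an integer.*

*Proof* By Theorem 1(vi), we need only show that every feasible point of **F3** or **F4** has $\sigma\le\lambda$. If $b=\min\{n,\omega^u\}$, then $\lambda=b$ and this is clear.

Otherwise $b=r$, and the common degree is $d=\gamma(b-1)$. Both edge blocks give $A\le d\sigma$. Every integer $k$ satisfies $(k-a)(k-a-1)\ge0$, that is, $k(k-1)\ge2ak-a(a+1)$. Averaging with the weights $z_k$ and using (3), we get
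$$(b-1)\sigma\ \ge\ B\ \ge\ 2a\sigma-a(a+1).$$
Since $2a-b+1=a+1-\theta>0$, this gives $\sigma\le\lambda$.

Finally, if $r$ is not an integer, then either $\lambda\le b<r$, or $b=r$ and $\theta>0$. In both cases $\lambda<r$. $\square$

For a concrete instance, let $G$ be the 5-cycle and $\gamma=4/5$. This graph is connected and is not a $\gamma$-quasi-clique. Take $\omega^\ell=1$ and either of the upper bounds suggested in [7], namely $\omega^u=n=5$ or $\omega^u=\lfloor\frac12+\frac12\sqrt{1+8m/\gamma}\rfloor=4$. Then
$$\omega^3_{LP}=\omega^4_{LP}=\frac{24}{7}<\frac72=r .$$

**Remark 2** The argument for (8) in [7] uses Jensen's inequality to obtain a necessary condition for a constant vector to be feasible, and then treats that condition as sufficient. This would require $B=\sigma(\sigma-1)$. By the identity in the proof of (ii), that happens only when $\mathbf z$ is concentrated at $k=\sigma$, which forces $\sigma$ to be an integer.

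The loss relative to (8) is small.

**Corollary 2** *Suppose that $r\le\min\{n,\omega^u\}$, as is the case when $\omega^u=n$ and $V$ is not a $\gamma$-quasi-clique. Then, for $\alpha\in\{3,4\}$,*
$$\omega^\alpha_{LP}\ge\lfloor r\rfloor\qquad\text{and}\qquad\omega^\alpha_{LP}>r-\frac1{4\lfloor r\rfloor}.$$
*In particular, under this hypothesis (8) holds whenever $r$ is an integer.*

*Proof* If $V$ is not a $\gamma$-quasi-clique, then $2m<\gamma n(n-1)$, so $r<n$. Under the hypothesis we have $b=r$. Now apply Theorem 1(vi), using $\lambda\ge a$, $\theta(1-\theta)\le1/4$ and $a+1-\theta>a$. $\square$

## 3 Concluding remarks

Parts (i)–(v) of [7, Theorem 1] follow from one feasible point, one sum of squares, the range of a binary expansion and two linear substitutions. Part (vi) needs a correction because **F3** and **F4** interpolate $k(k-1)$ linearly between consecutive integers, and Proposition 1 shows that our correction is exact on regular graphs. The conclusions of [7] about sparse graphs are unaffected. So is the observation that, for fixed $\gamma$ and $\omega^u=n$, the relaxations of **F3** and **F4** have value $\Theta(n)$ when $m=\Theta(n^2)$.
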